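# Rare events survive undersampling: gap-free reduction of large Markov chains under a two-sided Doeblin condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced models built from a few columns of a transition matrix come with additive error bounds, which say nothing about rare transitions. We show that undersampled data can also give relative accuracy. Our algorithm reads a random $J\times J$ submatrix at two lag times and corrects the first submatrix by its Chapman–Kolmogorov defect. We assume that, at half the shorter lag time, the chain and its time reversal are dominated by $K$ times the sampling distribution, up to a sufficiently small mass. We also assume that the sampled entries have small relative error. Then $J=\mathrm{poly}(K/\varepsilon)$ states suffice to recover stationary probabilities to relative error $\varepsilon$, the continuous-time dynamics to $L^1$-error $\varepsilon$ at all times, and, for reversible chains, the relaxation rates to relative error $\varepsilon$. The sample size does not depend on the number of states, the spectral gap or the smallest stationary probability. At a suitable lag time, the result covers all almost aggregatable chains with aggregates of comparable size. Two lower bounds show that neither the half-lag assumption nor the assumption on the time reversal can be dropped.

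## 1. Introduction

Large Markov chains are usually reduced in order to learn about their slow behavior. One wants to know how often a molecule changes its conformation, or how much weight each conformation carries in equilibrium. In a metastable system these quantities are governed by very small probabilities.

Bittracher and Schütte [3] asked how much of the transition matrix is needed to construct a reduced model. They introduced $\varepsilon_0$-almost aggregatable chains and proposed an algorithm that reads a number of columns independent of the number $N$ of states. Given the aggregates, it recovers the reduced transition matrix up to $L^1$-error $4\varepsilon_0$. A continuous-space counterpart of this sampling strategy appears in [2]. For metastable chains, however, the identity matrix already meets this error bound. It therefore remained open whether undersampling preserves the transition rates or the equilibrium weights.

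There is reason to expect that it does not. The rate between two wells may be set by a single bottleneck state, which a small sample will almost certainly miss. Existing methods reflect this difficulty. Monte Carlo discretizations of transition operators have additive eigenvalue errors [11], and their error bounds grow with the time horizon [16]. Sublinear estimators of stationary probabilities have a cost that grows with the mixing time [5]. Koehler, Lee and Vuong [10] avoid the mixing time, but start from equilibrium samples and do not estimate rates. The reduced models of Berglund [1] and of Fornace and Lindsey [9] remain valid at arbitrarily long times, but are built from hitting probabilities or the inverse generator of the full chain. Entrywise perturbation theory [15, 17] gives relative bounds, but requires control of every entry.

We show that a small random sample nevertheless suffices. Let $A$ and $B$ be suitably weighted random principal submatrices of the transition matrix $P$ and of $P^2$. Up to a normalization of the diagonal, our reduced matrix is

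$$\widehat P=A+(B-A^2).$$

The correction $B-A^2$ measures how far the sample violates the Chapman–Kolmogorov equation. It restores the flux through bottlenecks that the sample misses, and removes the excess flux through bottlenecks that the sample overweights. Comparing two lag times is an established way to remove bias in molecular kinetics [6, 14], and second-order corrections of projection methods are known for integral equations [12]. What is new here is an error bound that does not involve the spectral gap.

The main result, Theorem 3.1, assumes that $P=Q^2$, where $Q$ and its time reversal satisfy a Doeblin condition with constant $K$ and a sufficiently small defect. Any reversible $Q$ with entries at most $K/N$ qualifies. From $\mathrm{poly}(K/\varepsilon)$ entries we obtain, with high probability:

- the stationary probabilities of all sampled states, to relative error $\varepsilon$;
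- the continuous-time evolution of the sampled columns, to $L^1$-error $\varepsilon$ at all times;
- in the reversible case, the slowest $J$ relaxation rates, each to relative error $\varepsilon$.

No lumpability, deflatability or time scale separation is assumed, and the stationary distribution need not be known. For almost aggregatable chains with balanced aggregates, the attainable accuracy is no longer limited by $\varepsilon_0$ (Corollary 3.2). In the reversible case a lag time independent of $N$ suffices. In general, the lag time must grow like the logarithm of the inverse smallest stationary probability, and this growth is also sufficient.

The result has some limits. As in [3], we count entries of transition matrices rather than simulation steps, and we need even the tiny sampled entries with small relative error. The matrix $\widehat P$ has unit column sums but may have small negative entries. The powers of $K$ are large and have not been optimized.

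Section 2 introduces dominated chains and relates them to almost aggregatable ones. Section 3 presents the algorithm and proves the main theorem. Section 4 gives two examples that yield lower bounds, and Section 5 concludes. Two deterministic estimates are proved in Appendix A.

### Notation

Transition matrices are column-stochastic: $Q_{yx}$ is the probability of a step from $x$ to $y$. For $\mathcal U\subset[N]$ we write $v(\mathcal U)=\sum_{y\in\mathcal U}v_y$ and $Q(\mathcal U\mid x)=\sum_{y\in\mathcal U}Q_{yx}$. The unit vectors are $e_x$, and $\mathbf 1$ is the all-ones vector. The symbol $\|\cdot\|_1$ denotes the $L^1$-norm and the induced matrix norm. Inequalities and absolute values are entrywise, as are products and quotients of vectors. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. For vectors and matrices, $O(\cdot)$ refers to $\|\cdot\|_1$.

## 2. Dominated Markov chains

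All chains under consideration are irreducible and aperiodic. Let $Q$ be a transition matrix on $[N]$ with stationary distribution $\mu$, and let $\mu_{\min}=\min_x\mu_x$. The time reversal of $Q$ is $Q^*_{xy}=Q_{yx}\mu_x/\mu_y$. We put

$$P=Q^2,\qquad G=I-P.$$

The continuous-time dynamics $e^{-tG}$ performs a Poisson number of steps of $P$ with mean $t$. We address three questions:

1. In which sense is $G$ well conditioned when its spectral gap is arbitrarily small?
2. Can its long-time behavior be recovered from a number of entries independent of $N$ and of the gap?
3. Which lag times does this require?

### 2.1. Domination

**Definition 2.1.** Let $\rho$ be a strictly positive distribution on $[N]$, and let $K\ge1$, $\theta\ge0$. We call $Q$ *$(K,\theta)$-dominated by $\rho$* if

$$Q(\mathcal U\mid x)\le K\rho(\mathcal U)+\theta\qquad\text{for all }x\in[N],\ \mathcal U\subset[N].$$

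We call $Q$ *two-sidedly* $(K,\theta)$-dominated if this holds for both $Q$ and $Q^*$.

This is a quantitative form of Doeblin's condition [8, Ch. V]. It bounds transition probabilities only from above, so it allows arbitrarily slow mixing. A reversible or doubly stochastic matrix with entries at most $K/N$ is two-sidedly $(K,0)$-dominated by the uniform distribution. If $Q$ is dominated, so is $P$, because its columns are mixtures of columns of $Q$.

For the rest of this subsection and the next, let $Q$ be $(K,\theta)$-dominated with $\theta\le1/8$. Define $\mathcal U_x=\{y:Q_{yx}>2K\rho_y\}$. Write $Q=Q_0+Q_1$, where $Q_1$ contains the entries with $y\in\mathcal U_x$. From $2K\rho(\mathcal U_x)\le Q(\mathcal U_x\mid x)\le K\rho(\mathcal U_x)+\theta$ we obtain

$$Q_0e_x\le2K\rho,\qquad K\rho(\mathcal U_x)\le\theta,\qquad\|Q_1\|_1\le2\theta.\tag{1}$$

We also need the vector

$$\sigma=\sum_{k\ge0}(2Q_1Q)^k\rho,\qquad\text{which satisfies}\quad\sigma\ge\rho,\quad\|\sigma-\rho\|_1\le8\theta\le1.\tag{2}$$

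### 2.2. Two estimates without a spectral gap

For $v=g\mu\in\mathbb R^N$, define the *variation*

$$V(v)=\sum_{x,y}P_{yx}\,\mu_x\,|g(x)-g(y)|.$$

The inequality $\|Gv\|_1\le V(v)$ always holds. Domination gives a converse.

**Lemma 2.2.** *For all $v\in\mathbb R^N$ we have $V(v)\le70K\,\|Gv\|_1$.*

Next, consider the scaled resolvent $\Phi_z=z(zI+G)^{-1}$ and its norm $M_z=\|\Phi_z\|_1$. We have

$$(1+z)\Phi_z=zI+P\Phi_z.\tag{3}$$

Since $\Phi_z\mu=\mu$, always $M_z\ge1$. For $z>0$ the matrix $\Phi_z$ is stochastic, so $M_z=1$, and $\Phi_z\to\mu\mathbf 1^\top$ as $z\downarrow0$.

**Lemma 2.3.** *There is a number $M$ with $1\le M\lesssim K^2$ such that $\Phi_z$ exists and $M_z\le2M$ on the sector*

$$\Sigma=\Big\{z\ne0:\ |\arg z|\le\frac\pi2+\frac1{2M}\Big\}.$$

*For $z\in\Sigma$ we have $|1+z|\ge\frac12\max(1,|z|)$, and*

$$|\Phi_zv|\le8KM_z\,\sigma\qquad\text{whenever }|v|\le2K\rho\text{ and }\|v\|_1\le1.\tag{4}$$

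*Proofs.* See Appendix A. □

These lemmas answer question 1. By Lemma 2.2, an error that is small compared to the variation is small compared to $G$ itself. By (4), the vectors that arise at different time scales all lie below a multiple of one deterministic vector.

### 2.3. Comparison to almost aggregatable chains

Following [3], a transition matrix $T$ is *$\varepsilon_0$-almost aggregatable* if there are a partition $\Omega_1,\dots,\Omega_R$ of $[N]$ and distributions $\pi_s$ on $\Omega_s$ such that

$$\sum_s\big|T(\Omega_s\mid x)-T(\Omega_s\mid x')\big|\le\varepsilon_0,\qquad\Big\|Te_x-\sum_sT(\Omega_s\mid x)\,\pi_s\Big\|_1\le\varepsilon_0$$

for all $x$ and all $x'$ in the same aggregate as $x$. By the triangle inequality, two columns from one aggregate are then at distance at most $3\varepsilon_0$. This is the only consequence we need.

**Proposition 2.4.** *Let $T$ be a transition matrix with stationary distribution $\mu$.*

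*(i) Suppose that every column of $T$ is within $L^1$-distance $1$ of one of $Te_{y_1},\dots,Te_{y_r}$. Then $T^m$ is $(2rm,2^{-m})$-dominated by*

$$\rho=\frac{\mathbf 1}{2N}+\frac1{2rm}\sum_{i=1}^r\sum_{k=1}^mT^ke_{y_i}.\tag{5}$$

*(ii) If $T$ is $(K,\theta)$-dominated by some $\rho$, then $\frac1n\sum_{k=1}^nT^k$ is two-sidedly $\big(2K,\ 2\theta+\frac1n\log\frac1{\mu_{\min}}\big)$-dominated by $\rho$.*

*Proof.* (i) Let $T_0e_x$ be the entrywise minimum of $Te_x$ and a nearest column $Te_{y_i}$. Put $T_1=T-T_0$. Then $\|T_1\|_1\le1/2$ and $T_0e_x\le\sum_iTe_{y_i}$. In the expansion

$$T^m=T_1^m+\sum_{k=0}^{m-1}T^kT_0T_1^{m-1-k},$$

the first term has norm at most $2^{-m}$, and every column of the sum is at most $2rm\rho$.

(ii) Forward domination is clear. Fix $\mathcal U$ and put $p=K\rho(\mathcal U)+\theta$. Let $(Z_k)$ be the stationary chain, and let $\nu$ count the times $0\le k<n$ with $Z_k\in\mathcal U$. Each visit has conditional probability at most $p$ given the past, so $\mathbb Ee^\nu\le e^{2pn}$. Jensen's inequality gives

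$$\mathbb E[\nu\mid Z_n=y]\le\log\mathbb E[e^\nu\mid Z_n=y]\le2pn+\log(1/\mu_y).$$

The left-hand side, divided by $n$, is the probability that the reversal of the averaged chain moves from $y$ into $\mathcal U$. □

## 3. A probabilistic reduction algorithm

### 3.1. The algorithm and the main result

---

**Algorithm 3.1** Reduction from two lag times.

**Input:** A distribution $\rho$, a sample size $J$, and access to entries of $P$ and $P^2$.

1. Draw $x_1,\dots,x_J$ independently from $\rho$, and put $\beta_j=1/(J\rho_{x_j})$.
2. Assemble $J\times J$ matrices $A$ and $B$ with zero diagonal and
$$A_{jl}=\beta_jP_{x_jx_l},\qquad B_{jl}=\beta_j(P^2)_{x_jx_l}\qquad(j\ne l).$$
3. Compute $X=A+B-A^2$.
4. Obtain $\widehat P$ from $X$ by changing the diagonal so that every column sums to one.

**Output:** The reduced matrix $\widehat P$.

---

Results are lifted to the full state space by the sampled columns $\Pi=[Pe_{x_1},\dots,Pe_{x_J}]$. The following theorem answers question 2.

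**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $Q$ be two-sidedly $(K,\theta)$-dominated by $\rho$, and let $P=Q^2$. Suppose that each entry of $A$ and $B$ is computed with relative error at most $\kappa$. Fix $\varepsilon,\delta\in(0,1)$ and a nonempty set $\mathcal M\subset[N]$, and assume*

$$\eta:=\frac K{\sqrt J}+J\theta+\kappa\ \le\ c_0\,\frac{\varepsilon\delta}{K^2}.$$

*Then the following statements hold with probability at least $1-\delta$.*

*(a) (Stationary distribution.) The matrix $\widehat P$ has a unique fixed vector $\widehat\mu$ with sum one, and*

$$\max_j\Big|\frac{J\rho_{x_j}\widehat\mu_j}{\mu_{x_j}}-1\Big|\le\varepsilon,\qquad\Big|\frac{(\Pi\widehat\mu)(\mathcal M)}{\mu(\mathcal M)}-1\Big|\le\varepsilon.$$

*(b) (Dynamics.) There is a column-stochastic $\Lambda\in\mathbb R^{J\times N}$ with $\|P^2-\Pi\Lambda\|_1\le\varepsilon$. If also $\eta\le c_0\varepsilon\delta^2/K^9$, then*

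$$\sup_{t\ge0}\big\|e^{t(P-I)}\,\Pi-\Pi\,e^{t(\widehat P-I)}\big\|_1\le\varepsilon.$$

*(c) (Relaxation rates.) Let $Q$ be reversible. If $\kappa>0$, assume that the entries $(j,l)$ and $(l,j)$ carry the same relative error. Then $\widehat P$ has real eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_J$, and*

$$|\widehat\lambda_k-\lambda_k|\le\varepsilon\,(1-\lambda_k)\qquad\text{for all }k\le J.$$

*Here $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $P$, padded with zeros if $J>N$.*

For $\theta=\kappa=0$ and fixed $\delta$, parts (a) and (c) need $J=O(K^6/\varepsilon^2)$ states, and part (b) needs $J=O(K^{20}/\varepsilon^2)$. The two statements in (b) combine to

$$\big\|e^{t(P-I)}P^2-\Pi\,e^{t(\widehat P-I)}\Lambda\big\|_1\le2\varepsilon\qquad\text{for all }t\ge0.$$

This is an all-time analogue of the factorization $P=\Pi\widehat P\Lambda$ of aggregatable matrices in [3].

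**Corollary 3.2.** *Let $T$ be $\frac13$-almost aggregatable with $R$ aggregates, each containing at least $N/(2R)$ states. Let $\varepsilon,\delta\in(0,\frac12)$. There is an integer $m\lesssim\log(R/\varepsilon\delta)$ such that the following holds. Put*

$$Q=T^m\quad\text{if }T\text{ is reversible},\qquad Q=\frac1n\sum_{k=1}^nT^{mk}\ \text{ with }\ n\ge2^m\log\frac1{\mu_{\min}}\quad\text{otherwise}.$$

*Then a matrix $\widehat P$ that satisfies all conclusions of Theorem 3.1 with probability at least $1-2\delta$ can be computed from $\mathrm{poly}(R/\varepsilon\delta)$ exact entries of $T,\dots,T^m,P,P^2$. The sample states are obtained by uniform draws followed by at most $m$ steps of $T$.*

*Proof.* With probability at least $1-\delta$, a uniform sample of $r=\lceil2R\log(R/\delta)\rceil$ states meets every aggregate. Define $\rho$ by (5). By Proposition 2.4, $Q$ is two-sidedly $(4rm,\,3\cdot2^{-m})$-dominated by $\rho$. For $J=\lceil2^{m/2}\rceil$ we get $\eta\lesssim rm\,2^{-m/4}$. Both conditions on $\eta$ therefore hold for some $m\lesssim\log(R/\varepsilon\delta)$. Evaluating $\rho$ on the sample takes $rmJ$ entries, and $A$ and $B$ take fewer than $2J^2$. □

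**Remark 3.3.** Suppose that $Q$ is reversible and that $\mu$ is known up to normalization. Then $(P^2)_{x_jx_l}=\mu_{x_j}\sum_y\Pi_{yj}\Pi_{yl}/\mu_y$. In this case the algorithm needs only the sampled columns of $P$, which is the type of data used in [3].

The rest of this section proves Theorem 3.1. By choosing $c_0$ small, we may assume $J\ge K^2$, $J\ge3$ and $\theta\le1/8$. The letters $A,B,X$ denote the exact matrices, and $\widetilde X$ denotes the computed version of $X$. With $\Xi=A+B+A^2$ we have $|\widetilde X-X|\le3\eta\,\Xi$.

### 3.2. Sampling errors

Define the sampling map $S$ and the embedding $U$ by $(Sv)_j=\beta_jv_{x_j}$ and $Ue_j=e_{x_j}$. Then $\Pi=PU$. We put

$$w=S\mu,\qquad W=\operatorname{diag}(w),\qquad C=SQ,\qquad F=Q_0U.$$

Let $\chi_l(a)$ equal $\beta_l$ if $x_l=a$ and zero otherwise, so that $\mathbb E\chi_l(a)=1/J$. For $\mathcal I\subset[J]$ let $\vartheta_{\mathcal I}=\sum_{l\notin\mathcal I}\chi_l$ and $\Theta_{\mathcal I}=\operatorname{diag}(\vartheta_{\mathcal I})$. In particular, $\Theta_\emptyset=US$.

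**Lemma 3.4.** *For $|\mathcal I|\le2$ and every $y\in[N]$,*

$$\mathbb E\big\|Q(\Theta_{\mathcal I}-I)Qe_y\big\|_1\lesssim\eta,\qquad\mathbb E\Big|\sum_aQ^*_{ay}\big(\vartheta_{\mathcal I}(a)-1\big)\Big|\lesssim\eta.$$

*Proof.* By (1), replacing both factors $Q$ by $Q_0$ changes the first expectation by at most $8\theta$. The $x$-th entry of $Q_0\Theta_{\mathcal I}Q_0e_y$ is $1/J$ times a sum of $J-|\mathcal I|$ independent variables. These lie in $[0,4K^2\rho_x]$ and have mean $p_x=(Q_0^2)_{xy}$. The expected deviation of that entry from $p_x$ is thus at most $2K\sqrt{\rho_xp_x/J}+2p_x/J$. Summing over $x$ and using the Cauchy–Schwarz inequality gives $2K/\sqrt J+2/J$.

For the second bound, apply the first one to $Q^*$ and sum the entries of the vector. □

For a $J\times J$ matrix $Y$, define

$$\mathcal L(Y)=\operatorname{diag}(Yw/w)-Y.$$

This is the unique matrix that annihilates $w$ and agrees with $-Y$ off the diagonal. It involves the unknown $\mu$ and is used only in the analysis.

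The next lemma is the central step. It shows that the corrected matrix errs by a small multiple of the variation.

**Lemma 3.5.** *Let $E=AS-SP$. For every fixed $v\in\mathbb R^N$ we have $\mathbb E\|EQv\|_1\lesssim\eta\|v\|_1$, and*

$$\mathcal L(X)Sv=SGv-EGv-r(v)\qquad\text{with}\quad\mathbb E\|r(v)\|_1\lesssim\eta\,V(v).$$

*Proof.* We have $(Ev)_j=\beta_j\big(P(\Theta_{\{j\}}-I)v\big)_{x_j}$, and $x_j$ is independent of $\Theta_{\{j\}}$. Averaging over $x_j$ and applying Lemma 3.4 gives the first claim.

Put $E'=BS-SP^2$. Substituting $AS=SP+E$ into $XS=AS+BS-A(AS)$ gives

$$XS=SP+EG+(E'-AE).$$

Write $v=g\mu$ and $v^j=v-g(x_j)\mu$. Then $Gv^j=Gv$ and $(Sv^j)_j=0$. Hence $(\mathcal L(X)Sv)_j=-(XSv^j)_j$, and the asserted identity holds with $r(v)_j=\big((E'-AE)v^j\big)_j$. Because $v^j$ vanishes at $x_j$, this expands to

$$r(v)_j=\beta_j\sum_{a,b}P_{x_jb}P_{ba}\,\mu_a\,\big(g(a)-g(x_j)\big)\,\Gamma_j(a,b),$$

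where

$$\Gamma_j(a,b)=\big(\vartheta_{\{j\}}(a)-1\big)-\sum_{k\ne j}\chi_k(b)\big(\vartheta_{\{j,k\}}(a)-1\big).\tag{6}$$

The kernel $\Gamma_j$ is independent of $x_j$. It is also symmetric in $a$ and $b$, since it equals

$$\vartheta_{\{j\}}(a)+\vartheta_{\{j\}}(b)-1-\sum_{k\ne l,\ \ k,l\ne j}\chi_k(b)\chi_l(a).$$

In (6), the factor $\chi_k$ is independent of $\vartheta_{\{j,k\}}$ and has mean $1/J$. Lemma 3.4 therefore gives, for all $a,b,y$,

$$\mathbb E\sum_x\Big|\sum_{b'}P_{xb'}\,\Gamma_j(a,b')\,Q_{b'y}\Big|\lesssim\eta,\qquad\mathbb E\Big|\sum_{a'}Q^*_{a'y}\,\Gamma_j(a',b)\Big|\lesssim\eta.\tag{7}$$

For the first bound we used (6) with its two arguments exchanged.

Averaging over $x_j$, and using that all indices $j$ play the same role, we obtain

$$\mathbb E\|r(v)\|_1=\mathbb E\sum_x\Big|\sum_{a,y,b}P_{xb}Q_{by}Q_{ya}\,\mu_a\,\big(g(a)-g(x)\big)\,\Gamma_1(a,b)\Big|.$$

Let $\bar g(y)=\sum_bQ_{by}g(b)$, and split $g(a)-g(x)=[g(a)-\bar g(y)]+[\bar g(y)-g(x)]$. The first bracket does not depend on $b$ or $x$, so the first bound in (7) applies. The second bracket does not depend on $a$. Since $Q_{ya}\mu_a=Q^*_{ay}\mu_y$, the second bound in (7) applies to it. For a stationary path $Y_0,\dots,Y_4$ of $Q$, this yields

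$$\mathbb E\|r(v)\|_1\lesssim\eta\,\Big(\mathbb E|g(Y_0)-\bar g(Y_1)|+\mathbb E|\bar g(Y_1)-g(Y_4)|\Big).$$

By Jensen's inequality, the first term is at most $\mathbb E|g(Y_0)-g(Y_2)|=V(v)$. By the triangle inequality, the second is at most $3V(v)$. □

For $v=g\mu$, define the sampled variation $\widehat V(v)=\sum_{j,l}\Xi_{jl}w_l\,|g(x_j)-g(x_l)|$. It controls relative perturbations of the entries:

$$\big\|(\mathcal L(X')-\mathcal L(X))Sv\big\|_1\le\kappa'\,\widehat V(v)\qquad\text{if }|X'-X|\le\kappa'\Xi.\tag{8}$$

For each $y$, fix a real solution $v_y$ of $Gv_y=e_y-\mu$.

**Lemma 3.6.** *With probability at least $1-\delta/2$, the following bounds hold, together with their analogues for $Q^*$:*

$$\|A-CF\|_1+\|B-CPF\|_1\lesssim\eta/\delta,\tag{9}$$

$$\sum_y\sigma_y\Big(\|(QUC-P)e_y\|_1+\|(AC-CP)e_y\|_1\Big)\lesssim\eta/\delta,\tag{10}$$

$$\sum_y\sigma_y\big\|(\mathcal L(X)C-CG)v_y\big\|_1\lesssim K\eta/\delta,\qquad\sum_y\sigma_y\widehat V(Qv_y)\lesssim K/\delta.\tag{11}$$

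*Proof.* By Markov's inequality, it suffices to prove the bounds in expectation without the factor $1/\delta$.

The off-diagonal entries of $A-CF$ are $\beta_j(QQ_1)_{x_jx_l}$, and their expected total is at most $2J\theta$. The $j$-th diagonal entry has modulus at most

$$2K\beta_j(Q\rho)_{x_j}\le4K^2/J+2K\beta_j(Q_1\rho)_{x_j}.$$

The expected maximum of these numbers is at most $4K^2/J+4K\theta\lesssim\eta$. The same argument applies to $B-CPF$, with $Q^3Q_1$ in place of $QQ_1$ and $P\rho$ in place of $\rho$. This proves (9).

Since $QUC-P=Q(\Theta_\emptyset-I)Q$ and $AC-CP=EQ$, the bound (10) follows from Lemmas 3.4 and 3.5 and from $\|\sigma\|_1\le2$.

Lemma 2.2 gives $V(Qv_y)\le70K\|QGv_y\|_1\le140K$. By Lemma 3.5,

$$(\mathcal L(X)C-CG)v_y=-EQGv_y-r(Qv_y),$$

and the expected norm of this vector is $O(K\eta)$. Finally, $\mathbb E\widehat V(v)\le5V(v)$. Indeed, only distinct sample indices contribute to $\widehat V$, the matrix $A$ accounts for one step of $P$, and $B$ and $A^2$ account for two steps each. □

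From now on we work on the event of Lemma 3.6.

### 3.3. Recovery of the resolvent

We use an approximate inverse of the type introduced by Brakhage [4] for quadrature methods:

$$Z_z=\frac1{1+z}\big(zI+C\Phi_zF\big).$$

**Proposition 3.7.** *Let $|X'-X|\le\kappa'\Xi$ with $\kappa'\ge\eta$. Put $G'=\mathcal L(X')$ and $\alpha=K^2\kappa'/\delta$. Let $z\in\Sigma$, and assume that $M_z\alpha$ is below a suitable absolute constant. Then $\Phi'_z=z(zI+G')^{-1}$ exists, and*

$$\Phi'_z=Z_z(I+\mathcal E_z)^{-1},\qquad\|\mathcal E_z\|_1\lesssim M_z\alpha,\qquad\|Z_z\|_1\lesssim M_z,\tag{12}$$

$$\|\Pi\Phi'_z-\Phi_z\Pi\|_1\lesssim M_z^2\alpha.\tag{13}$$

*The same holds for the objects built from $Q^*$.*

*Proof.* **Step 1.** If $|f|\le s\sigma$, then (10) gives

$$\|(QUC-P)f\|_1+\|(AC-CP)f\|_1\lesssim s\eta/\delta.\tag{14}$$

Since $\mathbf 1^\top QU=\mathbf 1^\top$ and $C\ge0$, it follows that

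$$|\mathbf 1^\top Cf-\mathbf 1^\top f|\lesssim s\eta/\delta,\qquad\|Cf\|_1\le\|f\|_1+O(s\eta/\delta).\tag{15}$$

These bounds apply to the columns of $F$ with $s=2K$. By (4), they apply to the columns of $\Phi_zF$ with $s=8KM_z$. In particular, $\|Z_z\|_1\lesssim M_z$.

**Step 2.** By (9) and (15), the column sums of $A$ are $1+O(\alpha)$. Moreover,

$$A^2-B=A(A-CF)+(AC-CP)F+(CPF-B)=O(\alpha).$$

Hence $A^2$ and $B$ also have column sums $1+O(\alpha)$, and $X'=CF+O(\alpha)$.

The matrices built from $Q^*$ are $WA^\top W^{-1}$ and $WB^\top W^{-1}$. Applying the same argument to them shows that all entries of $Aw/w$, $A^2w/w$ and $Bw/w$ are $1+O(\alpha)$. The same is then true of $X'w/w$, and so

$$I-G'=CF+O(\alpha).\tag{16}$$

**Step 3.** Let $f$ be a column of $F$, and put $u=f-\Phi_zf=z^{-1}G\Phi_zf$. This vector has sum zero and satisfies $|u|\le10KM_z\sigma$. The vectors $z^{-1}\Phi_zf$ and $\sum_yu_yv_y$ both have image $u$ under $G$, so they differ by a multiple of $\mu$. The matrix $G'C-CG$ annihilates $\mu$. By (8) and (11),

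$$\big\|z^{-1}(G'C-CG)\Phi_zF\big\|_1\lesssim KM_z\cdot K\kappa'/\delta=M_z\alpha.\tag{17}$$

**Step 4.** Multiplying out gives $(zI+G')Z_z=z(I+\mathcal E_z)$ with

$$\mathcal E_z=\frac1{1+z}\Big(CF-(I-G')+z^{-1}(G'C-CG)\Phi_zF\Big).$$

Thus (16) and (17) imply (12). By (14) and $QF=\Pi+O(\theta)$,

$$\Pi C\Phi_zF=Q(QUC)\Phi_zF=P\Phi_zQF+O(M_z\alpha)=P\Phi_z\Pi+O(M_z\alpha).$$

Together with (3), this gives $\Pi Z_z=\Phi_z\Pi+O(M_z\alpha)$. Finally, $\Phi'_z=Z_z+O(M_z^2\alpha)$ by (12), which proves (13). □

### 3.4. Recovery of the stationary distribution and the dynamics

Put $\widehat G=I-\widehat P$ and $\alpha_1=K^2\eta/\delta$. The algorithm normalizes column sums, whereas Proposition 3.7 concerns matrices that annihilate $w$. Time reversal exchanges these two normalizations, so we apply the proposition twice.

*Proof of Theorem 3.1(a).* Apply Proposition 3.7 to $Q^*$, with $X'=W\widetilde X^\top W^{-1}$, $\kappa'=3\eta$ and real $z>0$. Then $M_z=1$ and $G'=W\widehat G^\top W^{-1}$.

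Multiplying (13) by $\mathbf 1^\top$ shows that all entries of $h_z^\top=\mathbf 1^\top\Phi'_z$ are $1+O(\alpha_1)$. Also $h_z^\top G'=z(\mathbf 1-h_z)^\top$, which tends to zero as $z\downarrow0$. Any limit point $h$ therefore satisfies $h^\top G'=0$, that is,

$$\widehat GWh=0,\qquad h_j=1+O(\alpha_1)\quad\text{for all }j.\tag{18}$$

If $G'c=0$, then $c=\Phi'_zc=Z_z(I+\mathcal E_z)^{-1}c$. As $z\downarrow0$, the matrix $Z_z$ tends to a matrix whose range is spanned by $w$, while $(I+\mathcal E_z)^{-1}$ stays bounded. Thus $\ker G'$ is one-dimensional, and so is $\ker\widehat G$.

Letting $z\downarrow0$ in (4) with $v=\rho$ gives $\mu\le8K\sigma$. By (15), $\mathbf 1^\top w=\mathbf 1^\top C\mu=1+O(\alpha_1)$. Hence $\widehat\mu_j=(1+O(\alpha_1))\,w_j$ for every $j$, which is the first claim.

For the second claim, note that $(\Pi w)_y/\mu_y=\sum_a(Q^{*2})_{ay}\,\vartheta_\emptyset(a)$. Lemma 3.4 and convexity give $\mathbb E\big|(\Pi w)(\mathcal M)/\mu(\mathcal M)-1\big|\lesssim\eta$. Outside an event of probability $\delta/4$, this deviation is $O(\alpha_1)$. Since $\Pi\ge0$, we may replace $w$ by $\widehat\mu$ at the cost of a factor $1+O(\alpha_1)$. □

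*Proof of Theorem 3.1(b).* The vector $c=CQ_0e_y$ is nonnegative. By (14),

$$\Pi c=Q(QUC)Q_0e_y=P^2e_y+O(\alpha_1).$$

Its sum is therefore $1+O(\alpha_1)$. Normalizing it gives the $y$-th column of $\Lambda$.

Let $H=\operatorname{diag}(h)$. By (18), the matrix $H^{-1}\widehat GH$ annihilates $w$, so it equals $\mathcal L(H^{-1}\widetilde XH)$. Apply Proposition 3.7 to $Q$, with $X'=H^{-1}\widetilde XH$ and $\kappa'$ a constant multiple of $\alpha_1$. Now $\alpha\lesssim K^4\eta/\delta^2$ and $M_z\lesssim K^2$. Under the stronger condition on $\eta$, the proposition applies on all of $\Sigma$. For $\widehat\Phi_z=z(zI+\widehat G)^{-1}=H\Phi'_zH^{-1}$ we obtain

$$\|\Pi\widehat\Phi_z-\Phi_z\Pi\|_1\lesssim M_z^2\alpha+M_z\alpha_1\lesssim K^8\eta/\delta^2\qquad(z\in\Sigma).$$

For $t>0$, let $\mathcal C_t$ be the upward oriented boundary of $\{z\in\Sigma:|z|\ge1/t\}$. Neither $-G$ nor $-\widehat G$ has an eigenvalue in $\Sigma$. Hence

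$$\Pi e^{-t\widehat G}-e^{-tG}\Pi=\frac1{2\pi i}\int_{\mathcal C_t}e^{tz}\big(\Pi\widehat\Phi_z-\Phi_z\Pi\big)\frac{dz}z.$$

Independently of $t$,

$$\int_{\mathcal C_t}|e^{tz}|\,\frac{|dz|}{|z|}\le2\pi e+2\int_1^\infty e^{-s\sin(1/(2M))}\,\frac{ds}s\lesssim\log(2M)\lesssim K.$$

The error is therefore $O(K^9\eta/\delta^2)$. □

### 3.5. Recovery of the relaxation rates

*Proof of Theorem 3.1(c).* Equip $\mathbb R^N$ and $\mathbb R^J$ with the inner products weighted by $1/\mu$ and $1/w$. Write $\dagger$ for adjoints and $\|\cdot\|_2$ for the operator norms. Then $S=U^\dagger$, and $Q$ and $\widetilde X$ are self-adjoint. It follows that $\widehat G=\mathcal L(\widetilde X)$ and that $\widehat G$ is self-adjoint. The spectral radius is bounded by any induced norm, so $\|Y\|_2^2\le\|Y\|_1\|Y^\dagger\|_1$ for every matrix $Y$.

We first replace $C$ and $F$ by an adjoint pair. Obtain $\bar Q$ from $Q$ by setting the entry $(y,x)$ to zero whenever $y\in\mathcal U_x$ or $x\in\mathcal U_y$. Then $\bar Q$ is self-adjoint, and $D=Q-\bar Q$ satisfies $0\le D\le Q_1+Q_1^\dagger$. Since $Q_1^\dagger\le Q$, we get $\|D\|_2\le2\sqrt{2\theta}\lesssim J\theta+1/J\lesssim\eta$. By domination and (1),

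$$\|Q_1^\dagger\rho\|_1=\sum_x\rho_x\,Q\big(\{y:x\in\mathcal U_y\}\mid x\big)\le K\sum_y\rho_y\,\rho(\mathcal U_y)+\theta\le2\theta.$$

Hence $\|D\rho\|_1\le4\theta$, and $\|D\sigma\|_1\le12\theta$ by (2).

Put $\bar C=S\bar Q$ and $\bar F=\bar QU=\bar C^\dagger$. Then $\|\bar C\|_1\le2K$. The matrix $\bar F\bar C$ is an average of $J$ independent positive semidefinite matrices of rank at most one. Their mean is $\bar Q^2$, and their traces $(\bar Q^2)_{x_jx_j}/\rho_{x_j}$ are at most $2K$. A variance bound in the Hilbert–Schmidt norm gives $\mathbb E\|\bar F\bar C-\bar Q^2\|_2\le2K/\sqrt J$. We also have $\mathbb E\|SD\sigma\|_1\le12\theta$ and $\mathbb E\|F-\bar F\|_1\le4J\theta$. Outside an event of probability $\delta/4$, therefore,

$$\|\bar F\bar C-P\|_2+\|SD\sigma\|_1+\|F-\bar F\|_1\lesssim\eta/\delta.\tag{19}$$

Apply Proposition 3.7 with $X'=\widetilde X$ and $\kappa'=3\eta$. It shows that $zI+\widehat G$ is invertible for all $z>0$. Hence $\widehat\lambda_1=1=\lambda_1$. For $0<z\le1$, the bounds (12), (4) and (19) give

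$$\widehat P\,\widehat\Phi_z=(1+z)\widehat\Phi_z-zI=C\Phi_zF+O(\alpha_1)=\bar C\Phi_z\bar F+O(\alpha_1).$$

The matrices $\widehat P\widehat\Phi_z$ and $\bar C\Phi_z\bar F$ are self-adjoint, so their difference is also $O(\alpha_1)$ in $\|\cdot\|_2$.

The positive semidefinite matrix $\bar C\Phi_z\bar F$ has the same nonzero eigenvalues as $\Phi_z^{1/2}\bar F\bar C\Phi_z^{1/2}$. By (19), the latter is within $O(\alpha_1)$ of $P\Phi_z$ in $\|\cdot\|_2$. The function $\lambda\mapsto z\lambda/(1+z-\lambda)$ is increasing on $(-\infty,1]$. Two applications of Weyl's inequality thus give

$$\Big|\frac{z\widehat\lambda_k}{1+z-\widehat\lambda_k}-\frac{z\lambda_k}{1+z-\lambda_k}\Big|\lesssim\alpha_1\qquad(k\le J,\ 0<z\le1).$$

For $k\ge2$, put $\gamma=1-\lambda_k\in(0,1]$ and $\widehat\gamma=1-\widehat\lambda_k\ge0$, and choose $z=\gamma$. The left-hand side becomes

$$\frac{(1+\gamma)\,|\widehat\gamma-\gamma|}{2(\widehat\gamma+\gamma)}.$$

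Since $\alpha_1$ is small, this implies $|\widehat\gamma-\gamma|\lesssim\alpha_1\gamma$. The exceptional events in this section have total probability at most $\delta$, which completes the proof of Theorem 3.1. □

## 4. Examples and lower bounds

Two examples answer question 3. In both, we allow randomized algorithms that choose states adaptively and receive their entire columns.

The lower bounds share one argument. Hide a fair bit and a uniformly random index $i\in[n]$. Suppose that the answer to a query is the same for all hidden values, unless the queried state lies in the $i$-th of $n$ disjoint sets. Then $q$ queries determine the bit with probability at most $\frac12+\frac qn$. Success probability $\frac23$ therefore requires $q\ge n/6$.

### 4.1. A single bottleneck

Let $N=2n$ with $n\ge2$. Let $Q^\circ$ consist of two diagonal $n\times n$ blocks with all entries $1/n$. For $i\in[n]$ and $0<a\le1/n$, put

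$$Q=Q^\circ-a\,(e_i-e_{n+i})(e_i-e_{n+i})^\top.$$

This matrix is symmetric, $4a$-almost aggregatable, and two-sidedly $(2,0)$-dominated by the uniform distribution.

**Proposition 4.1.** *On this family, estimating the spectral gap within any fixed factor, with probability $2/3$, requires at least $N/12$ columns of $Q$.*

*Proof.* The gap is positive. Testing with the vector that equals $\pm1$ on the two blocks shows that it is at most $4a/N$. Hence two values of $a$ can give gaps with an arbitrarily large ratio. Let the hidden bit select one of them. Only the columns $i$ and $n+i$ differ from those of $Q^\circ$. □

Theorem 3.1(c), in contrast, determines the gap from a number of entries of $Q^2$ and $Q^4$ that is independent of $N$ and $a$. Domination at the sampled lag time itself is thus not enough.

The example also shows the role of the correction. Suppose that the sample misses $i$ and $n+i$. Then $A$ has no entries between the two blocks, and the uncorrected model has rate zero. For sampled states $x,x'$ in different blocks, however, $(P^2)_{xx'}=2a(1-a)/n^2$. The entire recovered rate comes from $B-A^2$.

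### 4.2. A hidden non-reversible pathway

Let $0<\varepsilon_0\le1/3$ and $p=\varepsilon_0/2$. The states are triples $(s,k,\ell)$, with a well $s\in\{1,2\}$, a ladder $k\in[n]$ and a level $\ell\in\{0,\dots,L\}$. Let $\pi_s$ be the uniform distribution on level $0$ of well $s$. The chain $T$ moves as follows.

- Below level $L$, it climbs one level with probability $p$, and otherwise jumps to $\pi_s$.
- From level $L$ of a ladder $k\ne i$, it jumps to $\pi_s$.
- From $(s,i,L)$, it jumps to $\pi_{3-s}$ with probability $a_s$, and otherwise to $\pi_s$.

The hidden bit selects $(a_1,a_2)=(p,p/9)$ or $(p/9,p)$. The chain is $\varepsilon_0$-almost aggregatable, with the two wells as aggregates. It is $(4,p)$-dominated by the average of the uniform distributions on all states and on level $0$.

**Proposition 4.2.** *Let $n=2^L$ with $L\ge1$. Then $\log(1/\mu_{\min})\lesssim L\log(1/\varepsilon_0)$. Suppose that each query returns the columns of $T,T^2,\dots,T^L$ at the queried state. Estimating the stationary mass of the first well within $1/3$, with probability $2/3$, requires $\gtrsim N/\log N$ queries.*

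*Proof.* Within each well, the stationary mass of $(s,k,\ell)$ is proportional to $p^\ell$. Balancing the flux between the wells shows that their masses have ratio $a_2/a_1$. The first well therefore has mass $1/10$ or $9/10$, and $\mu_{\min}\ge p^L/(20n)$.

A path that starts outside the two ladders with index $i$ needs more than $L$ steps to reach the top of either of them. The answers at such states therefore do not depend on the hidden values. Hence $n/6=N/(12(L+1))$ queries are necessary. □

Since $p$ may be arbitrarily small and $L$ arbitrarily large, forward domination alone does not suffice at any fixed lag time. The example also shows that the factor $\log(1/\mu_{\min})$ in the lag time of Corollary 3.2 is of optimal order.

## 5. Conclusions

Under two-sided domination at half the lag time, two small random submatrices determine the long-time behavior of a Markov chain. The number of entries required does not grow as the chain becomes larger or more metastable. The proof combines two facts. The Chapman–Kolmogorov correction makes the sampling error a small fraction of the variation, and domination makes the variation comparable to the action of the generator. For almost aggregatable chains with balanced aggregates, this turns the additive guarantee of [3] into relative and all-time guarantees, at the price of a longer lag time.

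**Future work.** The optimal dependence of $J$ on $K$ remains open. So does the question whether the reduced matrix can be made nonnegative at the same lag times. For applications, one would also like to know when the required short-time transition probabilities can be computed efficiently with small relative error, for example by path sampling.

## A. Proofs of Lemmas 2.2 and 2.3

Both proofs use the following consequence of domination:

$$P(\mathcal U\mid x)\le\tfrac12\quad\text{for all }x,\qquad\text{whenever }\rho(\mathcal U)\le\frac1{4K}.\tag{20}$$

The first proof combines a discrete Kato inequality with a decomposition into $O(K)$ levels, in the spirit of the step-function approximations of [13]. The second lemma is a resolvent analogue of the eigenvalue sector of Dmitriev and Dynkin [7], with a dependence on $K$ in place of the number of states.

*Proof of Lemma 2.2.* Write $v=g\mu$ and $s=\|Gv\|_1$. For any real vector $u$,

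$$Gu_+=u_+-Pu_+\le u_+-(Pu)_+\le(Gu)_+.$$

Both $Gu_+$ and $Gu$ have sum zero, so $\|Gu_+\|_1\le\|Gu\|_1$. As $G\mu=0$, this gives

$$\big\|G\big((g-t)_+\,\mu\big)\big\|_1\le s\qquad\text{for all }t\in\mathbb R.\tag{21}$$

We may assume that $g$ is not constant. Put $t_0=\min g$. Given $t_{k-1}<\max g$, let $t_k$ be the smallest value $t$ of $g$ with $\rho(t_{k-1}<g\le t)>1/(4K)$. If there is no such value, let $t_k=\max g$. This divides the range of $g$ into at most $5K$ intervals $[a,b]$. For each of them, the set $\mathcal U=\{a<g<b\}$ satisfies $\rho(\mathcal U)\le1/(4K)$.

Up to a constant, $g$ is the sum over these intervals of the functions $f=(g-a)_+-(g-b)_+$. It therefore suffices to show $V(f\mu)\le14s$ for each interval. Consider

$$d=\min(f,\ b-a-f)=(g-a)_+-2\Big(g-\frac{a+b}2\Big)_++(g-b)_+.$$

This function is nonnegative and supported in $\mathcal U$. By (20) and (21),

$$\tfrac12\|d\mu\|_1\le\big(G(d\mu)\big)(\mathcal U)\le\tfrac12\|G(d\mu)\|_1\le2s.$$

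Let $(Z_0,Z_1)$ be a stationary step of $P$, and put $\bar f(y)=\mathbb E[f(Z_0)\mid Z_1=y]$. By (21),

$$\mathbb E|\bar f(Z_1)-f(Z_1)|=\|G(f\mu)\|_1\le2s.$$

A random variable in $[0,b-a]$ with mean $q$ has mean absolute deviation at most $2\min(q,b-a-q)$. Applying this conditionally on $Z_1$ gives

$$\mathbb E|f(Z_0)-\bar f(Z_1)|\le2\big(\|d\mu\|_1+2s\big)\le12s.$$

Adding the last two bounds yields $V(f\mu)\le14s$. □

*Proof of Lemma 2.3.* First let $\operatorname{Re}z\ge0$ and $z\ne0$. Let $v\in\mathbb C^N$ and $u=(zI+G)v$. Write $v_x=|v_x|e^{i\varphi_x}$, with an arbitrary phase if $v_x=0$. For every $\psi\in\mathbb C^N$,

$$\sum_y\psi_yu_y=z\sum_x\psi_xv_x+\sum_{x,y}P_{yx}\,v_x\,(\psi_x-\psi_y).\tag{22}$$

Choose $\psi_x=e^{-i\varphi_x}$ and take real parts. This gives

$$\sum_{x,y}P_{yx}\,|v_x|\,\big(1-\cos(\varphi_x-\varphi_y)\big)\le\|u\|_1.$$

Put $\ell=1/(16K)$. Give the step from $x$ to $y$ the weight $P_{yx}|v_x|$, and call it *long* if the two phases are at angular distance at least $\ell$. Since $1-\cos\ell\ge\ell^2/4$, the long steps have total weight at most $4\ell^{-2}\|u\|_1$.

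Cut the circle into four equal arcs. Let $\mathcal U$ be the set of states whose phase lies within $2\ell$ of a cut. Under a uniformly random rotation of the cuts, $\rho(\mathcal U)$ has mean $8\ell/\pi\le1/(4K)$. Fix a rotation with $\rho(\mathcal U)\le1/(4K)$.

If $\varphi_x$ is within $\ell$ of a cut, then every step from $x$ to the complement of $\mathcal U$ is long. By (20), these steps carry at least half of the weight leaving $x$. If $\varphi_x$ is not within $\ell$ of a cut, then every step from $x$ that changes the arc is long. Hence the steps that change the arc have total weight at most $8\ell^{-2}\|u\|_1$.

Now let $\psi_x$ be the complex conjugate of the midpoint of the arc containing $e^{i\varphi_x}$. Then $\operatorname{Re}\sum_x\psi_xv_x\ge\|v\|_1/\sqrt2$, and (22) yields

$$|z|\,\|v\|_1\le M\|u\|_1,\qquad M=\sqrt2\,\big(1+16\ell^{-2}\big).$$

Thus $\Phi_z$ exists and $M_z\le M$ whenever $\operatorname{Re}z\ge0$ and $z\ne0$.

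Every other $z\in\Sigma$ lies within distance $|z|/(2M)$ of one of the points $\pm i|z|$. A Neumann series around that point gives $M_z\le2M$. Since $|\arg z|\le\frac\pi2+\frac12$, we also have $|1+z|\ge\cos(\frac12)\max(1,|z|)\ge\frac12\max(1,|z|)$.

Finally, let $v$ be as in (4), and put $f=\Phi_zv$. By (3) and (1),

$$|f|\le2P|f|+2|v|\le2Q_1Q|f|+4K(M_z+1)\rho\le2Q_1Q|f|+8KM_z\,\rho.$$

Iterating this inequality and using (2) proves (4). □
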